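# Optimal sample complexity and a statistical–computational gap for risk-sensitive policy optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many episodes are needed to find a policy at which the squared gradient of a risk objective is at most $\epsilon$. For risk measures that are Lipschitz in the Wasserstein distance, the biased gradient oracles of Bhavsar and Prashanth give $O(\epsilon^{-6})$ episodes. We determine the optimal exponent and show that it depends on the computation allowed. It is $2$ with unrestricted computation, and $5/2$ with polynomially many evaluations of the policy. The gap occurs for one fixed coherent risk measure and polylogarithmically many parameters. Conditional Value-at-Risk (CVaR) escapes it: we give a polynomial-time algorithm that attains the optimal exponent $2$ without assuming a density or a differentiable objective. For mixtures of $q$ CVaRs, this exponent is attained in time exponential in $q$, and the exponential dependence is necessary. The lower bounds are unconditional and hold with fully observed episodes.

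**Index Terms.** Risk-sensitive reinforcement learning, biased gradient estimates, CVaR, importance sampling, non-asymptotic bounds, lower bounds.

## I. Introduction

We study the minimization of a risk measure of the total cost of an episode, over a smooth class of policies with $d$ parameters. A risk measure such as CVaR has to be estimated from a batch of episodes, and the estimate is biased. Bhavsar and Prashanth [1] modeled this by gradient oracles whose error decreases with the batch size. Their main application is policy optimization for a Wasserstein-Lipschitz risk measure with a smooth objective. Under either of their oracles, $O(\epsilon^{-6})$ episodes give a point with squared gradient norm at most $\epsilon$.

For the expected cost, $O(\epsilon^{-3/2})$ episodes suffice [2], [3]. It has been unclear how much of the difference is caused by the risk measure and how much by the method. A bound proved inside an oracle model cannot decide this, because an agent sees whole episodes and can reweight them to evaluate other policies. We answer the question for arbitrary agents, with bounded costs and bounded episode lengths. Table I lists the results.

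**Table I.** Episodes needed for an $\epsilon$-stationary point. The first three rows omit the dependence on $d$. The coherent risk measure $\rho^*$ is defined in (2).

| Risk measure | Policy queries | Sample complexity | Reference |
|---|---|---|---|
| Expectation | polynomial | $O(\epsilon^{-3/2})$ | [2], [3] |
| Lipschitz, smooth objective | polynomial | $O(\epsilon^{-6})$ | [1] |
| Smooth objective, off-policy | polynomial | $O(\epsilon^{-4})$ | [4] |
| CVaR, no smoothness assumed | polynomial | $\tilde O(d\epsilon^{-2})$ | Theorem 1 |
| Lipschitz, smooth objective | exponential | $\tilde O(\epsilon^{-2}+d\epsilon^{-3/2})$ | Theorem 2 |
| Lipschitz, smooth objective | polynomial | $\tilde O(d^3\epsilon^{-5/2})$ | Theorem 3 |
| CVaR or $\rho^*$, smooth objective | unlimited | $\Omega(\epsilon^{-2})$ | Theorem 4 |
| $\rho^*$, smooth objective | polynomial | $\tilde\Omega(\epsilon^{-5/2})$ | Theorem 5 |

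Our first contribution concerns CVaR. The batches that our algorithm uses for descent are too small to determine the gradient. We show that their error acts like a small unknown change in the CVaR level, and that this change varies slowly with the policy. The algorithm guesses the change at a sequence of scales. A matching lower bound shows that CVaR is strictly harder to optimize than the mean.

Our second contribution concerns general risk measures. The exponent $2$ remains achievable, but any algorithm that evaluates the policy polynomially often needs about $\epsilon^{-1/2}$ times more episodes. No such gap can arise for CVaR, by our first result.

*Related work.* Vijayan and Prashanth [4] treat smooth risk objectives with $O(\epsilon^{-2})$ iterations, each using $O(\epsilon^{-2})$ episodes in the off-policy version. Faster rates are known for smooth distortion functions [5], a class that excludes CVaR. Policy gradient analyses for CVaR rely on a density [6] or on a smoothness constant for the objective [7]. Tabular methods [8] find global optima, at a cost that grows with the numbers of states and actions. Paczolay et al. [3] prove risk-neutral stationarity lower bounds in a model that hides states and actions.

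The exponent $5/2$ appears as an upper bound for minimizing a convex nonsmooth function of an expectation [9], [10]. Those results do not cover CVaR, which is concave in the distribution, but they anticipate the rate in Theorem 3. Foster et al. [11] separate sample complexity from local oracle complexity for convex problems, in the dependence on the smoothness constant.

Several of our tools come from earlier work. Reusing a batch by importance sampling is standard [4], [12]. Lemma 2 rests on the local oscillation of the empirical process, as in Bahadur's quantile representation [13]. Our hard instance combines a hidden valley [14], [15], a periodic extension [16], a direction concealed in a cone [17], and a chain of statistical obstacles [18]. To our knowledge, the multiscale search over CVaR levels and the gap between the exponents $2$ and $5/2$ are new.

Section II sets up the problem. Sections III and IV give the algorithms, and Section V gives the lower bounds. All proofs are in Section VI, and Section VII concludes.

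**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\mathbb B(x,R)$ is a closed ball. The $j$th unit vector is $\mathbf 1_j$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A tilde hides logarithmic factors.

## II. Risk-sensitive policy optimization

### A. Model and assumptions

Consider an unknown Markov decision process (MDP) with episodes of bounded length and total cost $K\in[0,1]$. Under the policy $\pi_x$, $x\in\mathbb R^d$, let $P_x$ be the law of an episode $\tau$ and $F_x$ the distribution function of $K$. For a known risk measure $\rho$, the objective is
$$f(x)=\rho(F_x).$$
Write $\ell_x(\tau)=\sum_t\log\pi_x(a_t\mid s_t)$. We use the following assumptions.

**(A1)** For every $\tau$, $\|\nabla\ell_x(\tau)\|\le1$ and $x\mapsto\nabla\ell_x(\tau)$ is $1$-Lipschitz.

**(A2)** $|\rho(F)-\rho(G)|\le\kappa\int_0^1|F-G|$ for all distributions $F,G$ on $[0,1]$.

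**(A3)** The gradient $\nabla f$ exists and is $\kappa$-Lipschitz.

Assumption (A1) is the usual regularity condition on policies, after rescaling $x$. Assumptions (A2) and (A3) are the continuity and smoothness conditions of [1]. By (A1), $\|\nabla P_x(A)\|\le1$ for every event $A$, so (A2) makes $f$ $\kappa$-Lipschitz. The upper bounds are stated for $\kappa=1$. The general case follows on replacing $\rho$ by $\rho/\kappa$ and $\epsilon$ by $\epsilon/\kappa^2$.

### B. Illustrative risk measures

**Example 1.** The CVaR at level $\alpha\in(0,1)$ is [19]
$$C_\alpha(F)=\min_{v\in[0,1]}\Big\{v+\frac{\mathbb E(K-v)_+}{1-\alpha}\Big\}=1-\int_0^1\frac{(F(t)-\alpha)_+}{1-\alpha}\,dt.\tag{1}$$
It satisfies (A2), but (A3) can fail. If $K\in\{0,1\}$, then $f(x)=\min\{1,P_x(K=1)/(1-\alpha)\}$.

**Example 2.** A *mixture of CVaRs* is $\rho=\sum_jp_jC_{\alpha_j}$, with distinct levels and positive weights summing to one. We put $\lambda_j=p_j/(1-\alpha_j)$ and require $\kappa=\sum_j\lambda_j<\infty$. Such a mixture is a coherent spectral risk measure [20] and satisfies (A2). One example, with $\kappa\le2$, is
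$$\rho^*=\sum_{j\ge1}\frac{1}{j(j+1)}\,C_{1/(j+1)}.\tag{2}$$

### C. Performance metrics

**Definition 1.** A point $x$ is *$\epsilon$-stationary* if $\|g\|^2\le\epsilon$ for every $g$ in the Clarke subdifferential $\partial f(x)$.

Under (A3), this says $\|\nabla f(x)\|^2\le\epsilon$. Our bounds hold in probability. Since $f$ is Lipschitz, they give the same rates for the in-expectation criterion of [1]. We assume $\epsilon\le1$ throughout.

An algorithm may run episodes with any rule for choosing actions, and it observes them in full. It accesses the policy class by *policy queries*. A query at $x$ returns $\pi_x(a\mid s)$ and its gradient for all $s,a$. Running $\pi_x$ requires a query at $x$.

**Definition 2.** The *sample complexity* of an algorithm is the largest number of episodes it runs. Its *query complexity* is the largest number of policy queries it makes.

## III. Optimization of CVaR

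Fix a failure probability $\beta$ and put $\beta'=c\beta\epsilon$. A *$\Delta$-batch at $x_0$* consists of
$$m=\big\lceil C\Delta^{-2}\big(d\log(2/\Delta)+\log(2/\beta')\big)\big\rceil$$
independent episodes from $\pi_{x_0}$. For $x\in\mathbb B(x_0,1)$, define
$$w_x=\exp(\ell_x-\ell_{x_0}),\qquad \hat P_x(A)=\frac1m\sum_{i=1}^m w_x(\tau_i)\,\mathbb I\{\tau_i\in A\}.$$

Let $\rho$ be a mixture of $q$ CVaRs, scaled so that $\sum_j\lambda_j=1$. Put $a^*_j=1-\alpha_j$. For $v\in[0,1]^q$ and $a\in\mathbb R^q$, define
$$\Phi(x,v)=\sum_j\lambda_j\Big(a_j^*v_j+\int_{v_j}^1P_x(K>t)\,dt\Big),$$
$$\hat\Phi_a(x,v)=\sum_j\lambda_j\Big(a_jv_j+\int_{v_j}^1\hat P_x(K>t)\,dt\Big).$$
By (1), $f(x)=\min_v\Phi(x,v)$. Let $\phi_a(x)=\min_v\hat\Phi_a(x,v)$, which is computed from weighted quantiles. Let $\hat g(x,v)=\nabla_x\hat\Phi_a(x,v)$, which does not depend on $a$.

Let $r=4^{-J}$ be the largest power of $4$ with $r\le\sqrt\epsilon/25$, and set
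$$\delta=r^2,\quad r_k=4^kr,\quad\delta_k=2^k\delta,\quad\Delta=r^{3/2}/4,\quad V=\{0,\tfrac\delta4,\tfrac{2\delta}4,\dots,1\}^q.$$
Note that $r_J=1$ and $\delta_k=4\Delta\sqrt{r_k}$.

> **Algorithm 1: Multiscale level search (MLS)**
>
> *Procedure* $\mathrm{Descend}(x,a,k)$:
> - If $k=0$, add $x$ to a list $\mathcal L$. If some $v\in V$ satisfies $\hat\Phi_a(x,v)\le\phi_a(x)+6\delta$ and $\|\hat g(x,v)\|\ge23r$, return $x-r\hat g(x,v)/\|\hat g(x,v)\|$. Otherwise, fail.
> - If $k\ge1$, do the following four times and then return $x$. Call $\mathrm{Descend}(x,a',k-1)$ for every $a'\in a+\delta_{k-1}\{\pm1,\pm3\}^q$. If all these calls fail, fail. Otherwise, replace $x$ by one of the returned points.
>
> *Main loop*, from any initial point $x_0$:
> 1. Empty $\mathcal L$, draw a $\Delta$-batch at $x_0$, and call $\mathrm{Descend}(x_0,a^*,J)$.
> 2. If a point is returned, make it the new $x_0$ and go to step 1.
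> 3. Draw a fresh $(\delta/16)$-batch at $x_0$. Using it, output the $x\in\mathcal L$ that minimizes
> $$\hat\Gamma(x)=\max\{\|\hat g(x,v)\|:v\in V,\ \hat\Phi_{a^*}(x,v)\le\phi_{a^*}(x)+\delta/2\}.$$

Here and below, an algorithm is halted if it exceeds its stated budget.

**Theorem 1 (MLS for CVaR and its mixtures).** *Assume (A1), and let $\rho$ be a mixture of $q$ CVaRs. With probability at least $1-\beta$, MLS returns an $\epsilon$-stationary point. It uses $\tilde O(d\epsilon^{-2})$ episodes, drawn in $O(\epsilon^{-1/2})$ batches, and at most $(C/\epsilon)^{1+q/2}$ policy queries. Its running time is $\mathrm{poly}(d,\log(1/\beta))\,(C/\epsilon)^{O(q)}$.*

*Proof.* Deferred to Section VI-B.

**Remark 1.** Theorem 1 does not assume (A3), and the cost may have atoms. The guarantee concerns the exact CVaR objective at the returned point. The sample complexity does not depend on $q$ or on the numbers of states and actions.

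## IV. Optimization of general risk measures

We now use $\rho$ only through its values. Given a batch, let $\hat f(x)=\rho(\hat F_x)$, where $\hat F_x(t)=(1-\hat P_x(K>t))_+$ on $[0,1]$. We call $\hat f$ an *$(R,\zeta)$-model at $x_0$* if $|\hat f-f|\le\zeta$ on $\mathbb B(x_0,R)$. By Lemma 4 below, $\tilde O((1+dR^2)/\zeta^2)$ episodes provide one.

Let $R_k=2^{-k}$, let $J$ be the first index with $R_J\le\sqrt\epsilon$, and put $\sigma=\sqrt\epsilon/(10J+12)$.

> **Algorithm 2: Shrinking ball search (SBS)**
>
> Start from any $x$. For $k=0,\dots,J$:
> 1. Build an $(R_k,\sigma R_k)$-model at $x$. Let $y$ minimize $\hat f$ over a $\sigma R_k$-net of $\mathbb B(x,R_k)$.
> 2. If $\hat f(y)\le\hat f(x)-(5k+3)\sigma R_k$, set $x=y$ and repeat step 1 with the same $k$.
>
> Output $x$.

**Theorem 2 (Unrestricted computation).** *Assume (A1)–(A3). With probability at least $1-\beta$, SBS returns an $\epsilon$-stationary point. It uses $\tilde O(\epsilon^{-2}+d\epsilon^{-3/2})$ episodes and $(C/\epsilon)^{O(d)}$ policy queries.*

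*Proof.* Deferred to Section VI-C.

Finite differences avoid the exhaustive search, but they need more accurate models.

**Theorem 3 (Polynomial computation).** *Assume (A1)–(A3). A finite-difference method returns an $\epsilon$-stationary point with probability at least $1-\beta$. It uses $\tilde O(d^3\epsilon^{-5/2})$ episodes, and $O(d/\epsilon)$ policy queries and evaluations of $\rho$.*

*Proof.* Deferred to Section VI-C.

## V. Lower bounds

A level of a mixture of CVaRs is *$\gamma$-isolated* if its weight is at least $\gamma$ and it lies at distance at least $\gamma$ from $0$, from $1$, and from every other level. The level of $C_\alpha$ is $\min\{\alpha,1-\alpha\}$-isolated. The first $q$ levels of $\rho^*$ are $(q+2)^{-2}$-isolated.

We call an algorithm *correct* if it returns an $\epsilon$-stationary point with probability at least $2/3$, for every one-step MDP and policy class satisfying (A1) and (A3).

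**Theorem 4 (Statistical lower bound).** *Suppose that $\rho$ has a $\gamma$-isolated level and $\epsilon\le\gamma^C$. For every $d\ge1$, every correct algorithm has sample complexity at least $\gamma^C\epsilon^{-2}$.*

*Proof.* Deferred to Section VI-D.

**Theorem 5 (Computational lower bound).** *Suppose that $\rho$ has $q$ levels that are $\gamma$-isolated, that $d\ge4q+1$, and that $\epsilon\le\gamma^C$. Every correct algorithm whose query complexity $Q$ satisfies $Q+1\le\exp(q/18)/16$ has sample complexity at least*
$$\frac{\gamma^C\,\epsilon^{-5/2}}{\log^5(1/\epsilon)}.$$

*Proof.* Deferred to Section VI-E.

Taking $q=\lceil\log^2(1/\epsilon)\rceil$ in Theorem 5 and combining it with Theorems 1–4 gives the gap.

**Corollary 1.** *Assume (A1) and (A3), let $d=4\lceil\log^2(1/\epsilon)\rceil+1$, and fix $k\ge2$. As $\epsilon\to0$:*

*(i) For $\rho^*$, the optimal sample complexity is $\tilde\Theta(\epsilon^{-2})$.*

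*(ii) For $\rho^*$, the optimal sample complexity with at most $\epsilon^{-k}$ policy queries is $\tilde\Theta(\epsilon^{-5/2})$.*

*(iii) For CVaR at a fixed level, it is $\tilde\Theta(\epsilon^{-2})$ in both cases.*

**Remark 2.** Theorem 5 applies to the uniform mixture of the levels $j/(2q)$, $1\le j\le q$, with $\gamma=1/(2q)$. Hence the query complexity in Theorem 1 must be exponential in $q$.

**Remark 3.** Theorem 5 restricts only the number of policy queries, and all other computation is free. As is usual for black-box bounds, the worst case is taken jointly over the MDP and the policy class. The theorem does not assert hardness for a particular architecture.

## VI. Convergence and lower bound proofs

Symbols introduced within a proof are local to it, unless cited later.

### A. Accuracy of a batch

Fix $x_0$ and let $\mathbb B=\mathbb B(x_0,1)$. By (A1), on $\mathbb B$ we have $1/3\le w_x\le3$ and $\|\nabla w_x\|\le3$, and $\nabla w_x$ is $6$-Lipschitz.

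To handle atoms, we rank the costs with random tie-breaking. Let $S(t)=P_{x_0}(K>t)$. Attach an independent uniform variable $U$ to each episode, and put
$$Z=S(K)+U\,(S(K-)-S(K)).$$
Then $Z$ is uniform on $[0,1]$ under $P_{x_0}$, so its density under $P_x$ lies in $[1/3,3]$. For an interval $I\subset[0,1]$, let $\mathcal E_x(I)=\hat P_x(Z\in I)-P_x(Z\in I)$.

For each $t$, the events $\{K>t\}$ and $\{Z\le S(t)\}$ agree up to a null set. By Fubini's theorem, almost surely, for almost every $t$ and all $x\in\mathbb B$,
$$P_x(K>t)=P_x(Z\le S(t)),\qquad\hat P_x(K>t)=\hat P_x(Z\le S(t)).\tag{3}$$

**Lemma 1.** *Let $\Delta\le1$. For a $\Delta$-batch, or any larger batch, the following holds with probability at least $1-\beta'$. For all $x\in\mathbb B$ and all intervals $I$,*
$$|\mathcal E_x(I)|\le\Delta\sqrt{|I|}+\Delta^2,\qquad\|\nabla\mathcal E_x(I)\|\le\Delta.$$

*Proof.* Let $h=1/\lceil60/\Delta^2\rceil$. Take an $h$-net of $\mathbb B$, the intervals with endpoints in $h\mathbb Z$, and a $1/2$-net of the unit sphere. The number of combinations has logarithm $O(d\log(2/\Delta))$.

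The summands $w_x\mathbb I\{Z\in I\}$ and their directional derivatives are bounded by $3$ and have variance at most $9|I|$. Bernstein's inequality and a union bound give both claims on the nets, with the right sides halved. They also show that each grid cell contains at most $2hm$ of the $Z_i$.

Moving $x$ to the net changes either left side by at most $12h$. Rounding the endpoints of $I$ changes it by at most $18h$. Finally, $30h\le\Delta^2/2$. ∎

Each algorithm draws $O(1/\epsilon)$ batches. By the choice of $\beta'$, we may therefore assume that the concentration bounds hold for all of them.

### B. Proof of Theorem 1

By (3) and Lemma 1, a $\Delta$-batch satisfies
$$|\hat\Phi_{a^*}-\Phi|\le2\Delta,\qquad\|\hat g-\nabla_x\Phi\|\le\Delta\qquad\text{on }\mathbb B\times[0,1]^q.\tag{4}$$
Changing $a$ to $a'$ changes $\hat\Phi_a$ and $\phi_a$ by at most $\|a-a'\|_\infty$.

The next lemma shows that a shift of the levels absorbs most of the estimation error.

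**Lemma 2.** *There is a map $a:\mathbb B\to\mathbb R^q$ such that:*

*(i) $\|a(x)-a^*\|_\infty\le2\Delta$.*

*(ii) If $\|x-y\|\le r_k$ with $0\le k\le J$, then $\|a(x)-a(y)\|_\infty\le\delta_k$.*

*(iii) For all $v$, $\ \hat\Phi_{a(x)}(x,v)-\phi_{a(x)}(x)\le2\,(\Phi(x,v)-f(x))+2\Delta^2$.*

*Proof.* Define $z_j(x)$ by $P_x(Z\le z_j(x))=a_j^*$, and put
$$a_j(x)=\hat P_x(Z\le z_j(x))=a_j^*+\mathcal E_x([0,z_j(x)]).$$
Lemma 1 gives (i).

Probabilities are $1$-Lipschitz in $x$, and the density of $Z$ is at least $1/3$. Hence $|z_j(x)-z_j(y)|\le3\|x-y\|$. Since $\Delta^2\le r_k\le1$, Lemma 1 gives
$$|a_j(x)-a_j(y)|\le\Delta r_k+\Delta\sqrt{3r_k}+\Delta^2\le4\Delta\sqrt{r_k}=\delta_k.$$
This is (ii).

For (iii), note that both $\Phi$ and $\hat\Phi_{a(x)}$ are separable and convex in $v$. Let $I_t$ be the half-open interval between $S(t)$ and $z_j(x)$. By (3), their derivatives in $v_j$ at almost every $t$ are
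$$\pm\lambda_jP_x(Z\in I_t)\quad\text{and}\quad\pm\lambda_j\hat P_x(Z\in I_t),$$
with the same choice of sign. If the first is zero, then $I_t$ is empty and the second is zero too. Thus a minimizer of $\Phi(x,\cdot)$ also minimizes $\hat\Phi_{a(x)}(x,\cdot)$. With $p=P_x(Z\in I_t)$, Lemma 1 gives
$$\hat P_x(Z\in I_t)\le p+\Delta\sqrt{3p}+\Delta^2\le2p+2\Delta^2.$$
Integrating from the common minimizer to $v$ proves (iii). ∎

Define
$$\Gamma_s(x)=\max\{\|\nabla_x\Phi(x,v)\|:\Phi(x,v)\le f(x)+s\}.$$
By the Danskin–Clarke theorem [21], $\partial f(x)$ is the convex hull of the gradients $\nabla_x\Phi(x,v)$ over the minimizers $v$. It therefore suffices to show that the output satisfies $\Gamma_0\le25r$.

**Lemma 3.** *Every point visited by a call $\mathrm{Descend}(x,a,k)$ lies in $\mathbb B(x,r_k)$. For each call made by MLS:*

*(i) If it returns $x'$, then $\phi_a(x')\le\phi_a(x)-(2+12\cdot2^{-k})\,r\,r_k$.*

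*(ii) If it fails and $\|a-a(x)\|_\infty\le\delta_k$, then $\mathcal L$ contains a point with $\Gamma_\delta\le24r$.*

*Proof.* The first assertion follows by induction from $r_k=4r_{k-1}$. In particular, all visited points lie in $\mathbb B$.

(i) Let $k=0$. The function $\hat\Phi_a(\cdot,v)$ has a $6$-Lipschitz gradient, so
$$\phi_a(x')\le\hat\Phi_a(x',v)\le\phi_a(x)+6r^2-23r^2+3r^2=\phi_a(x)-14r^2.$$
For $k\ge1$, each of the four accepted subcalls has $\|a'-a\|_\infty\le3\delta_{k-1}$. By induction, $\phi_a$ decreases by at least
$$4\big[(2+24\cdot2^{-k})\,r\,r_{k-1}-6\delta_{k-1}\big]=(2+12\cdot2^{-k})\,r\,r_k.$$

(ii) Let $k=0$, and take any $v$ with $\Phi(x,v)\le f(x)+\delta$. Lemma 2(iii) gives
$$\hat\Phi_a(x,v)-\phi_a(x)\le2\delta+2\Delta^2+2\delta\le5\delta.$$
Both $\hat\Phi_a$ and $\hat g$ are $4$-Lipschitz in $v$ for the sup norm. Rounding $v$ to $V$ therefore changes each by at most $\delta$, and the rounded point passes the first test. Since the call failed, (4) gives $\|\nabla_x\Phi(x,v)\|\le23r+\delta+\Delta\le24r$.

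For $k\ge1$, let $y$ be the point at which all subcalls failed. Lemma 2(ii) gives $\|a-a(y)\|_\infty\le2\delta_k=4\delta_{k-1}$. One of the vectors $a'$ tried at $y$ is then within $\delta_{k-1}$ of $a(y)$. The induction hypothesis applies to that subcall. ∎

*Proof of Theorem 1.* By Lemma 3(i) and (4), each successful round decreases $f$ by at least $2r-4\Delta\ge r$. The range of $f$ has length at most $1$, so some round among the first $1/r+1$ fails. In that round, $\|a^*-a(x_0)\|_\infty\le2\Delta\le\delta_J$. By Lemma 3(ii), $\mathcal L$ contains a point with $\Gamma_\delta\le24r$.

For the final batch, (4) holds with $\delta/16$ in place of $\Delta$. Thus the true and empirical optimality gaps of any $v$ differ by at most $\delta/4$. Since $\Phi$ and $\nabla_x\Phi$ are $1$-Lipschitz in $v$, the rounding of each true minimizer is admitted in the definition of $\hat\Gamma$. Conversely, each admitted $v$ has true gap at most $\delta$. Hence
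$$\Gamma_0-\delta/2\le\hat\Gamma\le\Gamma_\delta+\delta/2,$$
and the output satisfies $\Gamma_0\le24r+\delta\le25r$.

The number of episodes is $(1/r+1)\,\tilde O(d/r^3)+\tilde O(d/r^4)$. A round makes at most $(4^{q+1})^J=r^{-q-1}$ calls with $k=0$. Each needs one policy query and one scan of $V$. ∎

### C. Proofs for general risk measures

**Lemma 4.** *Let $\zeta\le R\le1$. With probability at least $1-2\beta'$, a batch of $\tilde O((1+dR^2)/\zeta^2)$ episodes yields an $(R,\zeta)$-model.*

*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality [22] gives $\sup_z|\mathcal E_{x_0}([0,z])|\le\zeta/2$, except with probability $2\exp(-m\zeta^2/2)$. Apply Lemma 1 with $\Delta=\zeta/(2R)$. Then $|\mathcal E_x([0,z])|\le\zeta/2+R\Delta=\zeta$ on $\mathbb B(x_0,R)$. By (3), $\int|\hat F_x-F_x|\le\zeta$, and (A2) completes the proof. ∎

*Proof of Theorem 2.* A move at level $k$ decreases $f$ by at least $(5k+1)\sigma R_k$. When level $k$ ends at $x$, the accuracy of the model and the Lipschitz property of $f$ give
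$$f(y)>f(x)-(5k+6)\sigma R_k\quad\text{for all }y\in\mathbb B(x,R_k).\tag{5}$$
Level $0$ has at most $1/\sigma$ moves. Two moves at level $k+1$ would stay in $\mathbb B(x,R_k)$ and decrease $f$ by at least $(5k+6)\sigma R_k$, contradicting (5). So each later level builds at most two models. By Lemma 4, the number of episodes is
$$\tilde O\Big(\frac d{\sigma^3}+\sum_{k=1}^J\frac{R_k^{-2}+d}{\sigma^2}\Big)=\tilde O(d\epsilon^{-3/2}+\epsilon^{-2}).$$
Each net can be chosen with at most $(3/\sigma)^d$ points. Finally, apply (5) with $k=J$ in the direction $-\nabla f(x)$. By (A3), $\|\nabla f(x)\|\le(5J+6)\sigma+R_J/2\le\sqrt\epsilon$. ∎

*Proof of Theorem 3.* Put $h=\sqrt\epsilon/(8\sqrt d)$. Every $\lfloor\epsilon^{-1/2}\rfloor$ steps, build a $(1,h^2/4)$-model at the current point. At each step, compute
$$\hat g_i=\frac{\hat f(x+h\mathbf 1_i)-\hat f(x)}h,\qquad i=1,\dots,d.$$
Output $x$ if $\|\hat g\|\le3\sqrt\epsilon/4$. Otherwise, move a distance $\sqrt\epsilon/2$ along $-\hat g$.

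All evaluation points lie in the ball of the current model. Each $\hat g_i$ has error at most $h$, so $\|\hat g-\nabla f(x)\|\le\sqrt\epsilon/8$, and the output is $\epsilon$-stationary. Each move decreases $f$ by at least $5\epsilon/16-\epsilon/8$. There are therefore $O(1/\epsilon)$ steps and $O(\epsilon^{-1/2})$ models. By Lemma 4, each model costs $\tilde O(d^3\epsilon^{-2})$ episodes. ∎

### D. Proof of Theorem 4

Suppose that $\rho$ has $q$ levels that are $\gamma$-isolated. A number is *moderate* if it is at most $\gamma^{-C}$. Since $\gamma\le1/(q+1)$, fixed polynomials in $q$ are moderate. A function is *moderate* if its values, its derivative and the Lipschitz constant of its derivative have a moderate bound.

The following proposition is used for both lower bounds. It shows that a change of order $\eta^2$ in the cost distributions can change the gradient by order $\eta$.

**Proposition 1.** *Let $\eta\le1$. For $1\le t\le T$, let $g:\mathbb R^d\to\mathbb R$, $\chi_t:\mathbb R^d\to[0,1]$ and $u_t:\mathbb R^d\to\mathbb R^q$. Suppose that $g$, $\chi_t$ and $x\mapsto\eta^{-2}u_t(\eta x)$ are moderate. Suppose also that the $\chi_t$ have disjoint supports and that $\chi_t=1$ on the support of $u_t$.*

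*For any unit vectors $\theta_1,\dots,\theta_T\in\mathbb R^q$, there are a one-step MDP and a policy class that satisfy (A1), (A3) and the following.*

*(i) For some $\zeta\ge\gamma^C$ and $\Lambda\le\gamma^{-C}\log(T+1)$,*
$$f(\Lambda x)=\mathrm{const}+\zeta\Big(g(x)-\sum_t\langle u_t(x),\theta_t\rangle\Big).$$

*(ii) The policy $\pi_{\Lambda x}$ is a smooth function of $g(x)$, the $u_t(x)$ and the $\chi_t(x)$. This function, $\zeta$ and $\Lambda$ depend only on $q,\gamma,\eta,T$ and the moderate bounds.*

*(iii) Only two actions have cost laws that depend on $\theta_t$. Each has Kullback–Leibler divergence at most $\gamma^{-C}\eta^4$ from a fixed law $F_{0,0}$.*

*Proof.* Let $\Psi(u)=\sum_j\lambda_j(u-\alpha_j)_+$, summed over all levels. By (1), $\rho(F)=1-\int_0^1\Psi(F(t))\,dt$. Label the isolated levels $\alpha_1<\dots<\alpha_q$, and put
$$\bar\lambda=\Psi'(\alpha_q+)\ge\gamma,\qquad\mu_j=\frac{\Psi'(\alpha_j-)+\lambda_j/2}{\bar\lambda}\in[0,1],\qquad\gamma'=\frac{\gamma^2}{32}.$$

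*An affine family of distributions.* Fix $0<\omega\le\gamma'$. Split $[0,1)$ into equal intervals $I_1,\dots,I_{q+1}$, closed on the left. Let $s_j$ increase linearly from $-1$ to $1$ on $I_j$. For $|y_0|\le\gamma'$ and $y\in\mathbb R^q$ with $\|y\|\le\gamma'$, put $\tilde y_j=y_j\sqrt{\gamma/\lambda_j}$ and
$$F_{y_0,y}(t)=\begin{cases}\alpha_j+\tilde y_j+\omega s_j(t),&t\in I_j,\ j\le q,\\[2pt]\alpha_q+\frac\gamma2-\frac{\gamma y_0}{4\bar\lambda}-\sum_j\mu_j\tilde y_j,&t\in I_{q+1}.\end{cases}$$
This defines a distribution on $[0,1]$, with an atom of mass at least $\gamma/4$ at each of the $q+2$ endpoints. It is affine in $(y_0,y)$, and only the atoms depend on these parameters.

Let $\|y\|\le\omega$. Since $\alpha_j$ is isolated, the average of $\Psi(F_{y_0,y})$ over $I_j$ is
$$\Psi(\alpha_j)+\Psi'(\alpha_j-)\,\tilde y_j+\lambda_j\frac{(\tilde y_j+\omega)^2}{4\omega}.$$
On the values taken over $I_{q+1}$, the function $\Psi$ is affine with slope $\bar\lambda$. The terms linear in $y$ cancel, which leaves
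$$\rho(F_{y_0,y})=\mathrm{const}+\frac{\gamma}{4(q+1)}\Big(y_0-\frac{\|y\|^2}\omega\Big).\tag{6}$$

*The MDP and the policy.* Let $M\ge1$ be a common moderate bound for the given functions. Take $\zeta'=\gamma^C$ with $C$ large, and put $\omega=16M\zeta'\eta^2$. Define
$$U=8\zeta'\sum_tu_t,\qquad m_t=\frac{(T+1)^{\chi_t}-1}T,\qquad G=\zeta'g+\frac{\|U\|^2}\omega+\frac\omega{256}\sum_tm_t^2.$$
Then $\|U\|\le\omega/2$. For $C$ large enough, $\omega\le\gamma'/(8q)$ and $|G|\le\gamma'/8$. Each action has a cost law $F_{y_0,y}$, as follows.

| Parameter $(y_0,y)$ of the action | Probability under $\pi_x$ |
|---|---|
| $(\pm\gamma',0)$ | $\frac18\pm\frac{G(x)}{2\gamma'}$ |
| $(0,\pm\gamma'\mathbf 1_j)$, $j\le q$ | $\frac1{8q}\pm\frac{U_j(x)}{2\gamma'}$ |
| $(0,\omega\theta_t)$, $t\le T$ | $(T+1)^{\chi_t(x)}/(16T)$ |
| $(0,-\omega\theta_t)$, $t\le T$ | $1/(16T)$ |
| $(0,0)$ | the remainder, which is at least $5/16$ |

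Since the family is affine, $F_x=F_{G,y}$ with $y=U+\frac\omega{16}\sum_tm_t\theta_t$. Here $\|y\|\le\omega$. The conditions on the supports give
$$G-\frac{\|y\|^2}{\omega}=\zeta'\Big(g-\sum_t\langle u_t,\theta_t\rangle\Big).$$
With (6), this gives the objective in (i), before rescaling.

Take $\Lambda=\gamma^{-C}\log(T+1)$. In the third and fourth rows of the table, the log-probability is affine in $\chi_t$. In the other rows, the probability is at least $1/(16q)$. Hence every log-probability has a gradient that is bounded by $\Lambda$ and is $\Lambda^2$-Lipschitz. The gradient of $f$ is also $\Lambda^2$-Lipschitz. Replacing $\pi_x$ by $\pi_{x/\Lambda}$ yields (A1), (A3), (i) and (ii).

The atoms of $F_{0,\pm\omega\theta_t}$ and $F_{0,0}$ differ by at most $(q+1)\omega$. The $\chi^2$-divergence is thus at most $4(q+2)^3\omega^2/\gamma$, which proves (iii). ∎

*Proof of Theorem 4.* Apply Proposition 1 with $q=T=1$ and
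$$\chi_1\equiv1,\qquad g(x)=\eta^2\cos(x_1/\eta),\qquad u_1(x)=\eta^2\sin(x_1/\eta),\qquad\theta_1=\pm1.$$
The two instances share one policy class. At every point, their squared gradient norms sum to $2(\zeta\eta/\Lambda)^2$. With $\eta=2\Lambda\sqrt\epsilon/\zeta$, no point is $\epsilon$-stationary for both.

The transcripts of a correct algorithm on the two instances are therefore at total variation distance at least $1/3$. Compare each with the transcript obtained when both special actions have law $F_{0,0}$. By the chain rule and Pinsker's inequality, the distance after $N$ episodes is at most $(2N\gamma^{-C}\eta^4)^{1/2}$. Hence $N\ge\gamma^C\epsilon^{-2}$. ∎

### E. Proof of Theorem 5

We construct a valley with $T\approx1/\eta$ turns. After turn $t$, the valley continues inside a narrow cone determined by $\theta_t$. Polynomially many policy queries are unlikely to find this cone, while learning about $\theta_t$ from costs takes about $\eta^{-4}$ episodes.

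**Proposition 2.** *Let $\eta\le c$, $T=\lfloor1/\eta\rfloor$ and $d=4q+1$. For each choice of $\theta_1,\dots,\theta_T\in\{\pm q^{-1/2}\}^q$, there are functions $g,u_t,\chi_t$ as in Proposition 1, with bounds polynomial in $q$, and sets $H_1,\dots,H_T\subset\mathbb R^d$. For every $t$, they satisfy:*

*(a) Outside $H_t$, the gradient of $g-\sum_i\langle u_i,\theta_i\rangle$ has norm at least $c\eta/\sqrt q$.*

*(b) Outside $H_t$, the values and derivatives of $g$ and of all $u_i,\chi_i$ agree with those of functions that do not depend on $\theta_t$.*

*(c) Fix $x$ and all $\theta_i$ with $i\ne t$. If $\theta_t$ is uniform, then $\Pr(x\in H_t)\le2\exp(-q/18)$.*

*Proof.* We work first in $\mathbb R^{2q+1}$, with points $y=(s,y^\perp)$. The vector $y^\perp$ consists of two blocks of length $q$.

**Step 1: The path and its tube.** Let $e_0$ be the unit vector of the $s$-axis. Let $\bar\theta_t$ be $\theta_t$ placed in the first block for odd $t$, and in the second for even $t$. With $L=10^6$, put
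$$p_1=Le_0,\qquad p_{t+1}=p_t+L(e_0+\bar\theta_t),\qquad e_t=(e_0+\bar\theta_t)/\sqrt2.$$
The path consists of the ray $\Sigma_0=\{se_0:s\le L\}$ and the segments $\Sigma_t=[p_t,p_{t+1}]$, $1\le t\le T$. Consecutive directions make an angle of at most $60^\circ$, and $\bar\theta_t\perp e_{t-1}$.

Let $n_t$ be $y$ minus its projection on $\Sigma_t$, and let $r=\min_t\|n_t\|$. Put $k_0\equiv1$. For $t\ge1$, let $k_t(s)$ be translates of one smooth nonincreasing function, equal to $100$ for $s\le(t+\frac14)L$ and to $1$ for $s\ge(t+\frac34)L$, with $|k_t'|\le400/L$. Set $E_t=k_t(s)\|n_t\|^2$.

We join these functions by a smoothed minimum. Let $\xi$ have mean $1$ and a smooth density supported in $[1/2,2]$, and put $\mu(A,B)=\mathbb E\min\{\xi A,B\}$ for $A,B\ge0$. The function $\mu$ is homogeneous of degree one and smooth away from the origin. It lies between $\frac12\min\{A,B\}$ and $\min\{A,B\}$. It equals the minimum when one argument is at least twice the other. Its partial derivatives satisfy $\mu_1,\mu_2\ge0$ and $\mu_1+\mu_2\ge1/2$.

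For $1\le t\le T$, call $\{|s-tL|\le L/4\}$ *slab $t$*, and put $E=\mu(E_{t-1},E_t)$ there. In each remaining region, put $E=E_t$, where $\Sigma_t$ is the piece of the path that meets the region. Define
$$W=(1-E)_+^2.$$

Near the boundary of a slab, one argument of $\mu$ exceeds $4$, so the two definitions of $W$ agree. The second derivatives of $\mu$ are $O(1/(A+B))$, and $\|\nabla E_i\|^2\le400E_i$ for both arguments in a slab. Thus $W$ has a bounded and Lipschitz gradient, with absolute constants. Also, $W=0$ where $r\ge\sqrt2$, and $E\le100r^2$ where $r\le2$.

**Step 2: The direction of $\nabla E$.** We claim the following wherever $E<1$.

- **(G1)** $\|\nabla E\|\ge r$.
- **(G2)** For some $i$, $\langle\nabla E,e_i\rangle\ge-\|\nabla E\|/100$.
- **(G3)** If all of $p_1,\dots,p_{T+1}$ are farther than $15r$ from $y$, then $|\langle\nabla E,e_i\rangle|\le\|\nabla E\|/100$ for some $i$. In slab $t$, one can take $i\in\{t-1,t\}$.
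- **(G4)** In slab $t$, $\nabla E$ is zero or makes an angle of at least $4^\circ$ with $e_t$.

Outside the slabs, $\nabla E=2k_tn_t+k_t'\|n_t\|^2e_0$. The second term has norm at most $4\cdot10^{-4}\|n_t\|$. We have $n_t\perp e_t$, unless $t=T$ and the projection is $p_{T+1}$. In that case, $\langle n_T,e_T\rangle\ge0$ and the hypothesis of (G3) fails. This proves (G1)–(G3) outside the slabs.

In slab $t$, put $z=y-p_t$. Neither projection is at the far end of its segment. There are two cases.

*Case $E_t\ge2E_{t-1}$.* Here $\nabla E=2n_{t-1}$, so (G1) holds, and (G2) holds with $i=t-1$. If $n_{t-1}\perp e_{t-1}$, then (G3) holds and the angle with $e_t$ is at least $30^\circ$. Otherwise, $n_{t-1}=z$ and $\|n_t\|\ge\|z\|/\sqrt{50}$. The angle with $e_t$ is then at least $8^\circ$, and the hypothesis of (G3) fails.

*Case $E_t<2E_{t-1}$.* Here $\|n_t\|<\|z\|/\sqrt{50}$, so
$$z\ne0\quad\text{and}\quad\angle(z,e_t)\le9^\circ.\tag{7}$$
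It follows that $n_{t-1}=z$, and that $n_t$ is the component of $z$ orthogonal to $e_t$. Hence $r=\|n_t\|$ and
$$\nabla E=2\mu_1z+200\mu_2n_t.$$
This gives (G1), and (G2) with $i=t$. If $\mu_1=0$, then $\nabla E\perp e_t$, which gives (G3) and (G4). If $\mu_1>0$, then $E_t\ge E_{t-1}/2$, so $r\ge\|z\|/\sqrt{200}$. The hypothesis of (G3) then fails, and $\angle(\nabla E,e_t)\ge\angle(z,e_t)\ge4^\circ$.

**Step 3: A valley with no intermediate stationary point.** We use three functions of one variable.

- The Huber function $h$ has $h(0)=0$ and $h'(s)=\max\{-1,\min\{1,s\}\}$.
- The depth $B(s)$ is $1+2\eta(s+3)$ times a fixed smooth step that rises from $0$ to $1$ on $[-3,-2]$.
- The cutoff $\psi:[0,\infty)\to[0,1]$ is fixed, smooth and compactly supported. It equals $1$ on $[0,60]$ and satisfies $|a\psi'(a)|\le1/10$.

Let $u_t(y)$ be $\eta\psi(\|y-p_t\|/\eta)$ times the block of $y-p_t$ that has the parity of $t$. Then
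$$\nabla\langle u_t,\theta_t\rangle=\eta(\psi\bar\theta_t+\mathrm{err}),\qquad\|\mathrm{err}\|\le1/10,$$
and $\mathrm{err}=0$ within distance $60\eta$ of $p_t$. For small $\eta$, the support of $u_t$ lies in $\mathbb B(p_t,1/2)$, where $W>1/4$. Define
$$A_0=\eta h(s)-B(s)W-\sum_t\langle u_t,\theta_t\rangle.$$
For $s\ge1$,
$$\nabla A_0=\eta(1-2W)e_0+2B\sqrt W\,\nabla E-\sum_t\nabla\langle u_t,\theta_t\rangle.$$
We claim that $\|\nabla A_0\|\ge\eta/20$ whenever $s\ge1$ and $\|y-p_{T+1}\|>60\eta$.

*Case $W\le1/4$.* The last sum vanishes. By (G2), the second term is zero or makes an angle of at most $136^\circ$ with $e_0$. The norm is therefore at least $\frac\eta2\sin44^\circ$.

*Case $W>1/4$ and $r\ge4\eta$.* By (G1), the second term has norm at least $4\eta$. The other terms have total norm at most $2.1\eta$.

*Case $r<4\eta$.* Now $W=1-O(\eta^2)$, so
$$\nabla A_0=2B\sqrt W\,\nabla E-\eta\nu+O(\eta^3),$$
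where $\nu=e_0+\psi\bar\theta_t+\mathrm{err}$ in slab $t$, and $\nu=e_0$ outside the slabs. If $\|y-p_t\|\le60\eta$ for some $t\le T$, then $\nu=\sqrt2e_t$. By (G4), the norm is at least $\sqrt2\,\eta\sin4^\circ-O(\eta^3)$. Otherwise, (G3) applies. For its index $i$, we have $\langle\nu,e_i\rangle\ge0.6$ and $\|\nu\|\le1.52$, so $\angle(\nu,e_i)\le67^\circ$. Also, $\nabla E=0$ or $\angle(\nabla E,e_i)\ge89^\circ$. The norm is then at least $0.6\,\eta\sin22^\circ-O(\eta^3)$. This proves the claim.

Next we add a weak confining term. Put $R=2L(T+2)$, so that $BW$ and all $u_t$ are supported in the interior of $\mathbb B(0,R)$. Let $\iota$ be smooth and nondecreasing, equal to $\iota_0=1/(60\sqrt q)$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define
$$A=A_0+\eta\,\iota(\|y\|/R)\sum_ih(y_i^\perp).$$
We show that
$$\|\nabla A(y)\|\ge\eta\iota_0/4\quad\text{unless }\|y-p_{T+1}\|\le60\eta.\tag{8}$$
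We use the inequality $\sum_ia_ih'(a_i)\ge\min\{\|a\|^2,\|a\|\}$, valid for every vector $a$. If $\|y\|\ge R$, it shows that the radial derivative of $A$ is at least $\eta\iota_0$. For $\|y\|<R$, there are four cases. In the last three, $W=(1-\|y^\perp\|^2)_+^2$.

- If $s\ge1$, the added term has gradient norm at most $\eta/40$, and the claim above applies.
- If $s\le-1$, then $\partial_sA\le-\eta$.
- If $|s|\le1$ and $\|y^\perp\|\le1/4$, then $\partial_sA\le\eta(1-2W)\le-\eta/2$.
- If $|s|\le1$ and $\|y^\perp\|>1/4$, the derivative along $y^\perp/\|y^\perp\|$ is at least $\eta\iota_0/4$.

This proves (8).

**Step 4: A bounded objective.** A risk objective is bounded, whereas $A$ is not. We pass to a periodic function and place a copy of the valley at each of its critical points. Write
$$A=\eta\sum_{i=1}^{2q+1}h(y_i)-D-\sum_t\langle u_t,\theta_t\rangle,\qquad D=BW+\eta(1-\iota)\sum_ih(y_i^\perp).$$
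The function $D$ is supported in $\mathbb B(0,2R)$. Since $\eta R\le6L$, it is moderate, and $|D+\sum_t\langle u_t,\theta_t\rangle|\le M$ with $M=C\sqrt q$.

Put $R'=\max\{R,4M/\eta\}$ and $P=10R'$. Let $\bar h$ be the periodic function with $\bar h(0)=0$ and $\bar h'(jP+a)=(-1)^jh'(a)$ for $j\in\mathbb Z$ and $|a|\le P/2$. Tile $\mathbb R^d$ by cubes of side $P$ centered at the points of $P\mathbb Z^d$.

In each cube, at least $2q+1$ of the $4q+1$ signs $(-1)^j$ have a common value $\sigma$. Measure coordinates from the center of the cube. Let $y$ consist of the first $2q+1$ coordinates with sign $\sigma$, and let $y'$ consist of the others.

Let $\vartheta$ be a smooth nonincreasing cutoff, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, with $|\vartheta'|\le2$. In each cube, define
$$g(x)=\eta\sum_i\bar h(x_i)-\sigma\vartheta(\|y'\|/R')\,D(y),$$
$$u_t(x)=\sigma\vartheta(\|y'\|/R')\,u_t(y),\qquad\chi_t(x)=\vartheta\big(\|y'\|/(2R')\big)\,\vartheta(\|y-p_t\|).$$
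All terms other than $\eta\sum_i\bar h(x_i)$ vanish near the boundary of the cube. Since $\eta P=O(\sqrt q)$, these functions satisfy the hypotheses of Proposition 1.

Consider the gradient of $g-\sum_t\langle u_t,\theta_t\rangle$. If $\|y'\|\le1$, its $y$-component is $\sigma\nabla A(y)$. If $\|y'\|>1$, its $y'$-component has norm at least $\eta-2M/R'\ge\eta/2$. By (8), the gradient has norm at least $c\eta/\sqrt q$ unless $\|y-p_{T+1}\|\le60\eta$.

**Step 5: The sets $H_t$.** Let $H_t$ consist of the points whose local coordinate $y$ meets at least one of two conditions: $z=y-p_t$ satisfies (7), or $y$ is within distance $3$ of $\bigcup_{i>t}\Sigma_i$.

A point with $\|y-p_{T+1}\|\le60\eta$ meets the second condition if $t<T$, and the first if $t=T$. This proves (a).

For (b), rebuild $W$ from the path that ends at $p_t$, using $E=E_{t-1}$ for all $s\ge(t-\frac14)L$. Replace $u_i$ and $\chi_i$ by zero for $i>t$, and keep all other ingredients. The resulting functions do not depend on $\theta_t$.

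Before slab $t$, the function $W$ is unchanged. In slab $t$, it changes only where (7) holds. Beyond slab $t$, the new $W$ is zero, and the old one is nonzero only within distance $\sqrt2$ of $\bigcup_{i\ge t}\Sigma_i$. Such points belong to $H_t$, as do the supports of the deleted functions. So the values agree outside $H_t$. The derivatives agree as well, because the set of $y$ defining $H_t$ becomes closed when $p_t$ is added, and both versions of $W$ have zero gradient at $p_t$.

For (c), Hoeffding's inequality gives, for any fixed $b\ne0$,
$$\Pr\big(\langle b,\bar\theta_t\rangle\ge\|b\|/3\big)\le\exp(-q/18).\tag{9}$$
Condition (7) implies the event in (9) with $b=y-p_t$, since $\sqrt2\cos9^\circ-1>1/3$.

For the second condition, let $t<T$. The path after $p_{t+1}$ has the form $L\bar\theta_t+\Gamma(s')$, with $s'\in[(t+1)L,(T+1)L]$. The curve $\Gamma$ does not depend on $\theta_t$. It is $\sqrt2$-Lipschitz and has first coordinate $s'$. Let $s''$ be the point of this interval nearest to $s$, and put $b=y-\Gamma(s'')$. The second condition implies $\|b-L\bar\theta_t\|\le3+3\sqrt2$, and hence the event in (9). A union bound proves (c). ∎

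*Proof of Theorem 5.* We may take $d=4q+1$, leaving any other coordinates unused. Draw $\theta_1,\dots,\theta_T$ independently and uniformly, and apply Propositions 2 and 1 with
$$\eta=\gamma^{-C}\sqrt\epsilon\,\log(1/\epsilon).$$
The constant is chosen so that $c\zeta\eta/(\Lambda\sqrt q)>\sqrt\epsilon$. The assumed bound on $\epsilon$ ensures that $\eta$ is small. By (a), every $\epsilon$-stationary point lies in $\Lambda H_t$, for every $t$.

Consider a correct algorithm with sample complexity $N$. Let $N_t$ count its uses of the two actions that depend on $\theta_t$. Fix $t$ with $\mathbb EN_t\le N/T$, and put $m=\lfloor8N/T\rfloor$. By Markov's inequality, $\Pr(N_t>m)\le1/8$.

Draw the costs of all actions in advance. Define a *simulated run* with the same costs and the same internal randomness. Its policy queries are answered from the functions in (b), through Proposition 1(ii). We stop it if it exceeds $Q$ queries, or $m$ uses of the two special actions.

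The real and simulated runs agree until a query falls in $\Lambda H_t$ or the simulation stops. Let $\mathcal H$ be the event that the simulated run queries or outputs a point of $\Lambda H_t$. If the real run succeeds with $N_t\le m$, then $\mathcal H$ occurs. Hence
$$\Pr(\mathcal H)\ge\tfrac23-\tfrac18.$$

The simulated run depends on $\theta_t$ only through $2m$ costs. Replace these by independent draws from $F_{0,0}$. By Proposition 1(iii) and Pinsker's inequality, $\Pr(\mathcal H)$ changes by at most $(m\gamma^{-C}\eta^4)^{1/2}$. After the replacement, the queries and the output are independent of $\theta_t$, given the other $\theta_i$. By (c), $\mathcal H$ then has probability at most $2(Q+1)\exp(-q/18)\le1/8$.

Therefore $m\gamma^{-C}\eta^4\ge(5/12)^2$, and
$$N\ge\frac{mT}8\ge\gamma^C\eta^{-5}\ge\frac{\gamma^C\epsilon^{-5/2}}{\log^5(1/\epsilon)}.\qquad∎$$

## VII. Conclusions

We determined the optimal dependence on $\epsilon$, up to logarithms, for finding stationary policies under Wasserstein-Lipschitz risk measures. The exponent is $2$ with unrestricted computation and $5/2$ with polynomially many policy queries. For CVaR, a polynomial-time algorithm attains the exponent $2$ with no regularity assumption on the cost distribution. The optimal dependence on $d$ remains open, as does the extension to unbounded costs and episode lengths.
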